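# Sharp Sample Complexity of Adversarial Training with $p$-Norm PGD Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian & Mao attribute robust overfitting to the sign function in the PGD attack, and study smoother replacements for it, including the $p$-norm steepest ascent attacks $G_p$-PGD. We ask how many training samples these replacements cost. We answer this for logistic regression with one informative feature and $d$ noise features. Training with sign-PGD becomes robust from $O(\log d)$ samples. Training with $G_p$-PGD needs order $d^{\min\{2,\,2/(p(p-1))\}}$ samples, so it improves on the exponent of ordinary training exactly when $p$ exceeds the golden ratio. We also determine the phases below this threshold. For $p>\sqrt2$ there is a polynomial range of sample sizes in which every stationary point generalizes on clean data, while its error under its own training attack tends to 0 on the training set and to 1 on test data. Finally, for a broad class of attacks, we prove that expansiveness $Q$ forces order $(d/Q)^2$ samples, and that this rate is attained.

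## 1 Introduction

Adversarial training (AT) updates a model on perturbed inputs, usually produced by projected gradient descent (PGD) with signed gradients (Madry et al., 2018). The resulting models often resist the attack much better on training data than on test data. This is known as robust overfitting (Rice et al., 2020).

Tian & Mao (2025) bound the generalization gap of AT through the *expansiveness* of the attack, which measures its sensitivity to the model weights. The sign function makes this quantity large. They therefore experiment with $\tanh_\gamma$-PGD, which smooths the sign, and with $G_p$-PGD, which takes steepest ascent steps in the $p$-norm and projects them onto the same $\infty$-norm ball. For small $\gamma$ or $p$ they observe smaller gaps, but the trained models remain vulnerable to sign-PGD, even on the training set.

A small gap does not imply that a robust model has been learned. This leaves a natural question: *how does the number of samples needed to become robust depend on the step rule of the attack?*

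We answer it in a model where the threat set, the loss and the optimizer are fixed, and only the step rule varies. Sampling correlates every noise feature slightly with the label. The sign function attacks even the smallest weight with the full budget, and so removes these features. A smoother rule attacks small weights weakly. It leaves a little weight on every noise feature, and an $\infty$-norm adversary adds these weights up. Computing this residue gives three results.

- We find the exact sample-size exponents at which $G_p$-PGD AT attains clean accuracy, accuracy under its own attack, and true robustness (Theorem 4.2). They change form at $p=\sqrt2$, $p=(1+\sqrt5)/2$ and $p=2$.
- On both sides of the robustness threshold, stochastic AT converges to a unique point from every initialization (Theorem 4.3). Above the golden ratio, we also obtain the exact error curve at the threshold (Corollary 4.4).
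- Every attack that ignores unused features and has expansiveness at most $Q$ needs order $(d/Q)^2$ samples (Theorem 5.1).

## 2 Other Related Works

**Stability of AT** Xiao et al. (2022) and Tian & Mao (2025) extend the stability analysis of Hardt et al. (2016) to AT. Their results are upper bounds on generalization gaps. We take the $G_p$-PGD family, its step sizes and the notion of expansiveness from Tian & Mao. Mehouachi & Jabari (2025) use $p$-norm attacks to control catastrophic overfitting in single-step AT.

**Robust learning of linear models** Schmidt et al. (2018) show that robustness can require more samples for every algorithm. Our problem is easy for a suitable algorithm, so the cost we find comes from the attack. Our data follow the model of Tsipras et al. (2019), except that the weakly predictive features arise from sampling alone.

For *exact* inner maximization, Javanmard & Soltanolkotabi (2022) give precise asymptotics, and Feng & Paudice (2026) study the dynamics of adversarial logistic regression. Ribeiro et al. (2023) and Xie & Huo (2024) establish Lasso-like behavior for exact $\infty$-norm AT in regression. Our baseline for sign-PGD is of this known type and uses the witness idea of Wainwright (2009).

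**Irrelevant features** The closest earlier separation is that of Ng (2004). He shows that $\ell_1$-regularized logistic regression needs logarithmically many samples in the number of irrelevant features, while rotationally invariant learners need linearly many. That result concerns standard error, and PGD with a box projection is not rotationally invariant. The coordinatewise shrinkage in our analysis resembles that of bridge estimators (Knight & Fu, 2000).

## 3 Problem Setup and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable.

**Data and model** Labels are $y\in\{\pm1\}$, and inputs $x\in\mathbb R^{1+d}$ satisfy
$$z:=yx=(\zeta,\xi),\qquad \xi\sim\mathcal N(0,I_d).$$
The informative feature $\zeta$ is independent of $\xi$. It may have any fixed law with $|\zeta|\le B$, $\mathbb E\zeta>\epsilon$ and no atom at $0$ or $\epsilon$, where $\epsilon>0$ is the attack radius in the $\infty$-norm. The classifier that uses only this feature has standard error $e_0=\Pr(\zeta\le0)$ and robust error $e_\epsilon=\Pr(\zeta\le\epsilon)$. We assume $e_\epsilon<1/2$ and count a nonpositive margin as an error.

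We write the weights as $w=(a,v)\in\mathbb R\times\mathbb R^d$ and use the logistic loss with weight decay $\kappa>0$:
$$f(w,x,y)=\log(1+e^{-y\langle w,x\rangle})+\tfrac\kappa2\|w\|^2 .$$
Let $s(m)=1/(1+e^m)$.

**PGD attacks** PGD starts at $x$ and takes $K$ steps along $G(\nabla_xf)$, projecting onto $\mathbb B_\infty(x,\epsilon)$ after each. Sign-PGD has $G=\operatorname{sgn}$ and step size $\lambda$, with $K\lambda\ge\epsilon$. The attack $\tanh_\gamma$-PGD has $G(g)=\tanh(\gamma g)$ and the same step size. For $1<p<\infty$ and $1/p+1/q=1$, the attack $G_p$-PGD has
$$G_p(g)=\frac{\operatorname{sgn}(g)\odot|g|^{q-1}}{\|g\|_q^{q-1}},\qquad G_p(0)=0 .$$
As in Tian & Mao, its step size $\lambda_p$ gives $\mathbb B_p(0,\lambda_p)$ the same volume as $\mathbb B_\infty(0,\lambda)$. By Stirling's formula,
$$\Lambda:=K\lambda_p=(1+o(1))\,K\lambda b_p\,d^{1/p},\qquad b_p:=\frac{(ep)^{-1/p}}{\Gamma(1+1/p)} .\tag{1}$$

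**AT algorithm** Given $n$ independent samples and an attack $\pi$, AT draws an index $i$ uniformly at each step and sets
$$w_{t+1}=w_t-\tau_t\nabla_wf\big(w_t,\pi(x_i;y_i,w_t),y_i\big).$$
The gradient does not pass through $\pi$. We assume $0<\tau_t\le1/\kappa$, $\sum\tau_t=\infty$ and $\sum\tau_t^2<\infty$. Let $F(w)$ be the average of this gradient over $i$. We call $w$ *stationary* if $F(w)=0$.

**Lemma 3.1.** *$G_p$-PGD returns $x-y\,h(w)$, where*
$$h(w)=\operatorname{clip}_{[-\epsilon,\epsilon]}\big(\Lambda G_p(w)\big).$$
*Sign-PGD has the same form with $h(w)=\epsilon\operatorname{sgn}(w)$, and is an optimal attack. If $\frac1n\sum_i\zeta_i>\epsilon$, then $G_p$-PGD AT has a stationary point. Almost surely, if its iterates converge, their limit is stationary.*

Thus error under sign-PGD is true robust error. All proofs are in Appendix A.

**Asymptotic conventions** We let $d\to\infty$ with $p,\epsilon,\kappa,K,\lambda$ and the law of $\zeta$ fixed. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these quantities. "With high probability" means with probability tending to 1 over the training set. Limits are in probability, uniformly over stationary points.

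## 4 Sample Complexity of PGD-Based AT

Let $a_*>0$ minimize $\mathbb E\log(1+e^{-a(\zeta-\epsilon)})+\kappa a^2/2$, and put
$$\omega=\frac{\big(\mathbb E\,s(a_*(\zeta-\epsilon))^2\big)^{1/2}}{\mathbb E\,s(a_*(\zeta-\epsilon))}.$$
We begin with the baseline.

**Proposition 4.1** (Sign-PGD). *Suppose $n\ge3\omega^2\epsilon^{-2}\log d$. With high probability, sign-PGD AT converges almost surely, from every initialization, to a point $(\hat a,0)$ with $\hat a>0$. Its standard and robust test errors are $e_0$ and $e_\epsilon$.*

For finite $p$, define three exponents $\nu_0\le\nu_1<\nu_2$ by
$$\nu_0=\min\Big\{1,\frac{(2-p)_+}{p(p-1)}\Big\},\qquad \nu_1=\min\Big\{1,\frac2{p^2}\Big\},\qquad \nu_2=\min\Big\{2,\frac2{p(p-1)}\Big\}.$$

**Theorem 4.2** (Phases of $G_p$-PGD AT). *Let $1<p<\infty$ and $\log n/\log d\to\nu\in(0,\infty)$, with $\nu\ne\nu_1$. With high probability, every stationary point has $a>0$ and*
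$$\frac{\|v\|_1}{a}\asymp V:=\min\Big\{\frac d{\sqrt n},\ \frac{d^{1/p}}{n^{(p-1)/2}}\Big\}.\tag{2}$$
*Its (training, test) errors are as follows, up to $o(1)$.*

| Phase | Sample size | No attack | $G_p$-PGD | Sign-PGD |
|---|---|---|---|---|
| I | $\nu<\nu_0$ | $(0,\ 1/2)$ | $(0,\ \ge 1/2)$ | $(1,1)$ |
| II | $\nu_0<\nu<\nu_1$ | $(0,e_0)$ | $(0,1)$ | $(1,1)$ |
| III | $\nu_1<\nu<\nu_2$ | $(e_0,e_0)$ | $(e_\epsilon,e_\epsilon)$ | $(1,1)$ |
| IV | $\nu>\nu_2$ | $(e_0,e_0)$ | $(e_\epsilon,e_\epsilon)$ | $(e_\epsilon,e_\epsilon)$ |

Phase I is ordinary overfitting, and it exists exactly when $p<2$.

Phase II is robust overfitting. The clean test error is that of the informative feature, while the gap under the training attack is as large as possible. This phase exists exactly when $p>\sqrt2$.

In Phase III all three gaps vanish, yet sign-PGD defeats the model on almost every training and test point.

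Only Phase IV is robust. Ordinary training becomes robust at order $d^2$ samples (Theorem 5.1), and $\nu_2<2$ exactly when $p>(1+\sqrt5)/2$.

For example, with normalized gradients ($p=2$), robust overfitting lasts until $n\approx\sqrt d$, and robustness begins at $n\approx d$.

**Origin of the exponents** The following heuristic guides the proof. Each noise feature has empirical correlation about $n^{-1/2}$ with the label. If its weight relative to $a$ is $u$, stationarity balances this correlation against weight decay and the attack:
$$u+\Lambda u^{q-1}\approx n^{-1/2}.$$
Hence $u\approx V/d$. The noise features then change a test margin by about $V/\sqrt d$ without an attack, by up to $V/\sqrt n$ under $G_p$-PGD, and by about $V$ under sign-PGD. The proof must also control how the logistic loss reweights the samples.

The next theorem identifies the output of training in Phases III and IV.

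**Theorem 4.3** (Convergence). *Suppose $\nu>\nu_1$ in Theorem 4.2. With high probability, the stationary point is unique, and $G_p$-PGD AT converges to it almost surely from every initialization.*

**Corollary 4.4** (Error at the threshold). *Let $p>(1+\sqrt5)/2$ and $n/d^{\nu_2}\to\rho\in(0,\infty)$. The limit of AT satisfies*
$$\frac{\|v\|_1}a\to U:=\mathbb E|Z|^{p-1}\Big(\frac{\omega}{K\lambda b_p\sqrt\rho}\Big)^{p-1}.$$
*Its robust test error tends to $\Pr(\zeta\le\epsilon(1+U))$, provided $\zeta$ has no atom at $\epsilon(1+U)$.*

If the informative feature equals the label, the robust error therefore jumps from 1 to 0 at
$$\rho=(K\lambda b_p)^{-2}\Big(\frac{\epsilon\,\mathbb E|Z|^{p-1}}{1-\epsilon}\Big)^{2/(p-1)}.$$

**Comparison with existing results** The analyses of exact AT cited in Section 2 correspond here to sign-PGD, and do not address the step rule. A bound on generalization gaps cannot separate Phase III from Phase IV, since all the error gaps vanish in both. To our knowledge, (2) is the first two-sided rate for AT as a function of the PGD step norm.

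## 5 The Cost of Small Expansiveness

The expansiveness of an attack, denoted $q_0(\pi)$ by Tian & Mao, is
$$\sup_{x,y}\ \sup_{w\ne w'}\frac{\|\pi(x;y,w)-\pi(x;y,w')\|}{\|w-w'\|}.$$
We say that $\pi$ *ignores unused features* if, whenever $w_j=0$, the displacement $\pi(x;y,w)-x$ has $j$th coordinate zero and does not depend on $x_j$. All the PGD attacks above have this property, as does the identity map.

**Theorem 5.1.** *Let $Q\ge1$, possibly depending on $d$.*

1. *Suppose that $\pi$ ignores unused features and has expansiveness at most $Q$, or that $\pi$ is $\tanh_\gamma$-PGD with $\gamma\le Q$. If $n\le c(d/Q)^2$, then with high probability every stationary point has robust test error at least $1/2$.*
2. *The attack $x-y\operatorname{clip}_{[-\epsilon,\epsilon]}(Qw)$ ignores unused features and has expansiveness at most $Q$. If $Q$, $n/\log d$ and $nQ^2/d^2$ tend to infinity, then stationary points exist and their robust test errors tend to $e_\epsilon$. The same conclusion holds for ordinary training when $n/d^2\to\infty$.*

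Thus an attack in this class must have polynomially large expansiveness to save a polynomial factor of samples over ordinary training.

## 6 Limitations

In Phases I and II we characterize every stationary point, and hence every possible limit of training, but we do not prove that training converges. Theorem 5.1 also concerns stationary points.

Our model is linear, with Gaussian noise, fixed weight decay and a fixed number of attack steps without random starts. In it, a larger $p$ shortens the range of sample sizes with a large gap. Tian & Mao observe larger gaps for larger $p$ in deep networks, and we do not claim to explain that trend. Our results show that removing the sign function can itself cause robust overfitting.

## A Proofs

**Notation** Put $\eta=n^{-1/2}$, $r=\max\{2,p\}$ and $r'=\min\{2,q\}$. By (1),
$$V\asymp d\min\{\eta,(\eta/\Lambda)^{p-1}\},\qquad D:=\eta V=\min\{d/n,\ d^{1/p}\eta^p\}.$$
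Thus $D\to\infty$ if $\nu<\nu_1$, and $D\to0$ if $\nu>\nu_1$.

Let $\Xi$ be the $n\times d$ matrix with rows $\xi_i$, and let $\bar\xi$ be their mean. For weights $w$ and a perturbation $h=(h_0,h_v)$, define
$$m_i=\langle w,z_i-h\rangle,\quad s_i=s(m_i),\quad \sigma=\frac1n\sum_is_i,\quad \alpha_i=\frac{s_i}{n\sigma},\quad \beta=\Xi^\top\alpha,\quad N=\|w\|_q,$$
$$F(w,h)=\kappa w-\frac1n\sum_is_i(z_i-h).$$
Then $F(w)=F(w,h(w))$. In terms of $(\tilde a,\tilde v)=\kappa w/\sigma$, stationarity reads
$$\tilde a+h_0=\sum_i\alpha_i\zeta_i,\qquad \tilde v+h_v=\beta.\tag{3}$$
Note that $w_j$ and $h_j(w)$ have the same sign.

Let $\hat a$ be the empirical counterpart of $a_*$. The law of large numbers and strong convexity give $\hat a\to a_*$ as $n\to\infty$. Put $\hat s_i=s(\hat a(\zeta_i-\epsilon))$, define $\hat\sigma$ and $\hat\alpha$ as above, and let
$$g=\Xi^\top\hat\alpha,\qquad \hat w=(\hat a,0),\qquad \hat h=(\epsilon,g).$$
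Then $F(\hat w,\hat h)=0$ and $\hat\sigma\asymp1$. Given the $\zeta_i$, the coordinates of $g$ are independent centered Gaussians with variance $(\omega^2+o(1))/n$.

**Gaussian estimates** The following hold with high probability. We use Chevet's inequality and the VC law of large numbers (Vershynin, 2018, Sections 8.7 and 8.3), together with standard concentration.

**(G1)** For every $\alpha\in\mathbb R^n$,
$$\|\Xi^\top\alpha\|_r\le C(\sqrt n+d^{1/r})\|\alpha\|.$$
The same holds with $2$ in place of $r$. By duality, $\|\Xi u\|\le C(\sqrt n+d^{1/r})\|u\|_{r'}$.

**(G2)** Uniformly over $\alpha\ne0$, the empirical distribution function of the $d$ numbers $|(\Xi^\top\alpha)_j|/\|\alpha\|$ is within $C\sqrt{n/d}+o(1)$ of that of $|Z|$. This holds because the columns of $\Xi$ are independent and slabs in $\mathbb R^n$ have VC dimension $O(n)$.

Probability vectors have norm at least $\eta$. So there is $c_0>0$ such that, if $n\le c_0d$, every probability vector $\alpha$ has $|(\Xi^\top\alpha)_j|\ge\eta/2$ for at least $d/2$ indices.

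**(G3)** If $n/\log d\to\infty$, every column of $\Xi$ has norm at most $2\sqrt n$, and $\|g\|_\infty+\|\bar\xi\|_\infty=o(1)$. Each fixed empirical absolute moment of $g/\eta$ and $\bar\xi/\eta$ converges to that of $\omega Z$ and $Z$, respectively.

**Proof of Lemma 3.1** The input gradient is always a positive multiple of $-yw$. Hence every PGD step adds the same vector, and the projection clips coordinatewise. This gives both formulas for $h$. Sign-PGD lowers the margin by $\epsilon\|w\|_1$, which is the maximum possible.

For fixed $h\in[-\epsilon,\epsilon]^{1+d}$, the map $F(\cdot,h)$ is the gradient of the strongly convex function
$$L_h(w)=\frac1n\sum_i\log(1+e^{-\langle w,z_i-h\rangle})+\frac\kappa2\|w\|^2 .$$
Its minimizer $w_h$ is continuous in $h$. Since $\frac1n\sum\zeta_i>\epsilon$, the first coordinate of $F(w,h)$ is negative and bounded away from zero for all such $h$ and all $w$ near $0$. So $w_h\ne0$, and Brouwer's theorem applied to $h\mapsto h(w_h)$ gives a stationary point.

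Each iterate is a convex combination of the previous iterate and a bounded vector. Thus the iterates and the gradient noise are bounded, and the $\tau_t$-weighted noise series converges almost surely. If $w_t$ converges, so does $\sum\tau_tF(w_t)$. The previous paragraph rules out the limit $0$. At any other limit $F$ is continuous, so it vanishes there. $\square$

We will need one more consequence of this boundedness. For fixed $w^\circ$, $\mu>0$ and $b\ge0$, almost surely,
$$\langle F(w_t),w_t-w^\circ\rangle\ge\mu(\|w_t-w^\circ\|^2-b)\ \text{ eventually}\quad\Longrightarrow\quad\limsup_t\|w_t-w^\circ\|^2\le b.\tag{4}$$
Indeed, $X_t=\|w_t-w^\circ\|^2$ then satisfies $X_{t+1}\le X_t-2\mu\tau_t(X_t-b)+\varepsilon_t$. Here $\varepsilon_t$ is a martingale difference of size $O(\tau_t)$ plus a term $O(\tau_t^2)$, so $\sum\varepsilon_t$ converges. The sequence $X'_t=X_t+\sum_{k\ge t}\varepsilon_k$ satisfies $X'_{t+1}\le X'_t-2\mu\tau_t(X'_t-b-o(1))$, which gives (4).

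**A comparison inequality** For any two pairs $(w,h)$ and $(w',h')$, we have
$$\langle w-w',z_i-h\rangle=m_i-m_i'+\langle w',h-h'\rangle,$$
$$\langle w-w',z_i-h'\rangle=m_i-m_i'+\langle w,h-h'\rangle.$$
Since $s$ is decreasing and $\frac14$-Lipschitz, $(s_i'-s_i)(m_i-m_i')\ge4(s_i-s_i')^2$. Writing $\mathbf s=(s_i)_i$, we obtain
$$\langle F(w,h)-F(w',h'),w-w'\rangle\ge\kappa\|w-w'\|^2+\tfrac4n\|\mathbf s-\mathbf s'\|^2+\langle\sigma'w-\sigma w',h-h'\rangle.\tag{5}$$

**Lemma A.1.** *Let $n\to\infty$. Consider sign-PGD, $G_p$-PGD, or the clipping attack of Theorem 5.1 with $Q\to\infty$. With high probability, for all $w$,*
$$\langle F(w),w-\hat w\rangle\ge\tfrac\kappa2\|w-\hat w\|^2+\tfrac4n\|\mathbf s-\hat{\mathbf s}\|^2+\hat\sigma\langle v,h_v-g\rangle.\tag{6}$$
*For $G_p$-PGD with $\nu>\nu_1$, we also have*
$$\langle F(w),w-\hat w\rangle\ge c\Big(\|w-\hat w\|^2+\tfrac1n\|\mathbf s-\hat{\mathbf s}\|^2+\langle v,h_v\rangle\Big)-CD.\tag{7}$$

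*Proof.* Apply (5) with $(w',h')=(\hat w,\hat h)$. Its last term is at least $\hat\sigma\langle v,h_v-g\rangle-\hat\sigma a(\epsilon-h_0)$. For (6), it suffices to show
$$a(\epsilon-h_0)\le\tfrac\kappa2\|w-\hat w\|^2 .$$
The left side is positive only if $a>0$ and $h_0<\epsilon$, and it is then at most $\epsilon a$. This never happens for sign-PGD. For the clipping attack it forces $a<\epsilon/Q=o(1)$, so the claim follows from $\hat a\asymp1$. For $G_p$-PGD it forces
$$a<N(\epsilon/\Lambda)^{p-1}\lesssim d^{-1/q}\|w\|_q\lesssim d^{-\min\{1/2,1/q\}}\|w\|.\tag{8}$$
Then $\|w-\hat w\|^2\ge2\hat a(\|w\|-a)\ge\hat a\|w\|$, while $\epsilon a=o(\|w\|)$. This proves (6).

If $D=d/n$, then (7) follows from $\langle v,g\rangle\le\frac\kappa4\|v\|^2+\|g\|^2/\kappa$ and (G3).

Otherwise $D=d^{1/p}\eta^p$. A coordinate with $|h_j|<2|g_j|$ is unclipped by (G3), so it has $|v_j|\le N(2|g_j|/\Lambda)^{p-1}$. Separating these coordinates from the others gives
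$$\langle v,g\rangle\le\tfrac12\langle v,h_v\rangle+CND .$$
Since $\Lambda\ge\epsilon$ and $|v_j|\le N$, we also have
$$\langle v,h_v\rangle\ge\epsilon\|v\|_q^q/N^{q-1}.$$
Considering the cases $\|v\|_q\le|a|$ and $\|v\|_q>|a|$ yields $N\le2|a|+2\langle v,h_v\rangle/\epsilon$. Hence
$$ND\lesssim D\big(1+\|w-\hat w\|^2+\langle v,h_v\rangle\big).$$
As $D\to0$, the last two terms are absorbed in (6), giving (7). $\square$

**Proof of Proposition 4.1** A Gaussian union bound gives $\|g\|_\infty\le\epsilon$ with high probability. Then $\langle v,h_v-g\rangle=\epsilon\|v\|_1-\langle v,g\rangle\ge0$. By (6) and (4), $w_t\to\hat w$. $\square$

The next lemma controls the reweighted noise $\beta$.

**Lemma A.2.** *Under the assumptions of Theorem 4.2, with high probability every stationary point satisfies:*

1. *$\tilde a>0$, $\tilde a\asymp1$, $\|\beta\|_\infty=o(1)$ and $\|\beta\|_r\lesssim\eta d^{1/r}$.*
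2. *$|\beta_j|\ge c\eta$ for at least $cd$ indices $j$.*
3. *If $\nu<\nu_1$, then $\|\alpha-\mathbf 1/n\|=o(\eta)$.*

*Proof.* **The case $\nu<\nu_1$.** Here $n=o(d)$, so (G2) gives part 2.

Put $\tilde N=\kappa N/\sigma$, and let $\psi$ be the inverse of the increasing function
$$t\mapsto t+\min\{\epsilon,\Lambda(t/\tilde N)^{q-1}\},\qquad t\ge0.$$
By (3), $\tilde v_j=\operatorname{sgn}(\beta_j)\psi(|\beta_j|)$. For $0<x\le\epsilon$,
$$\psi(x)\asymp\min\{x,\tilde N(x/\Lambda)^{p-1}\},\tag{9}$$
with constants independent of $\tilde N$.

The weights $\alpha_i$ decrease with $m_i$, so Chebyshev's sum inequality gives $\sum_i(\alpha_i-1/n)m_i\le0$. Therefore $\langle\tilde v,\beta-\bar\xi\rangle\le2B|\tilde a|$. Now $|\tilde a|\le\min\{B+\epsilon,\tilde N\}$, while (9) gives $d\eta\psi(\eta)\gtrsim D\min\{1,\tilde N\}$. Since $D\to\infty$,
$$\langle\tilde v,\beta-\bar\xi\rangle\le o\big(d\eta\psi(\eta)\big).\tag{10}$$

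Let $\beta_{(j)}$ and $x_{(j)}$ be the increasing rearrangements of $|\beta_j|$ and $|\bar\xi_j|$. By the rearrangement inequality and the monotonicity of $\psi$,
$$\langle\tilde v,\beta-\bar\xi\rangle\ge\sum_j\psi(\beta_{(j)})(\beta_{(j)}-x_{(j)})\ge\sum_j\psi(x_{(j)})(\beta_{(j)}-x_{(j)}).\tag{11}$$

Fix $\delta>0$ and $0<\delta'<1/4$, and suppose $\|\alpha\|\ge(1+\delta)\eta$. By (G2),
$$\beta_{(j)}\ge(1+\delta/2)\,x_{(j)}\qquad\text{for }\delta'd\le j\le(1-\delta')d .$$
These terms of (11) are nonnegative, and those with $d/2\le j\le3d/4$ sum to at least $c\delta\,d\eta\psi(\eta)$. By (9), each remaining term is at least $-C\eta\psi(\eta)(1+x_{(j)}/\eta)^r$. By Cauchy–Schwarz and (G3), the remaining terms sum to at least $-C\sqrt{\delta'}\,d\eta\psi(\eta)$. For small $\delta'$, this contradicts (10).

Hence $\|\alpha\|=(1+o(1))\eta$. Part 3 follows because $\|\alpha-\mathbf1/n\|^2=\|\alpha\|^2-\eta^2$.

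It follows that $\sum\alpha_i\zeta_i\to\mathbb E\zeta>\epsilon$, so (3) gives the claims on $\tilde a$. The column bound in (G3) gives $\|\beta-\bar\xi\|_\infty=o(1)$. Finally, $\nu<\nu_1\le2/r$, so (G1) gives the bound on $\|\beta\|_r$.

**The case $\nu>\nu_1$.** At a stationary point, (7) gives
$$\|w-\hat w\|^2+\tfrac1n\|\mathbf s-\hat{\mathbf s}\|^2+\langle v,h_v\rangle\lesssim D\to0.\tag{12}$$
Thus $a\to a_*$ and $\sigma\asymp1$, which gives the claims on $\tilde a$. Also,
$$\|\alpha-\hat\alpha\|\lesssim\|\mathbf s-\hat{\mathbf s}\|/n\lesssim\eta\sqrt D.\tag{13}$$
By (G3), $\|\beta-g\|_\infty\lesssim\sqrt D$. By (G1), $\|\beta-g\|_r\lesssim\eta(\sqrt{nD}+d^{1/r}\sqrt D)$. We have $nD\le d$ always, and $nD\le d^{1/p}$ when $p\ge2$. So $\sqrt{nD}\le d^{1/r}$, and part 1 follows.

Part 2 follows from (G2) if $n\le c_0d$. Otherwise (G1), (13) and (6) give
$$\|\beta-g\|^2\lesssim\tfrac1n\|\mathbf s-\hat{\mathbf s}\|^2\lesssim\langle v,g\rangle\lesssim\sum_j|\beta_jg_j|,$$
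where the last step uses $|v_j|\le|\beta_j|/\kappa$ from (3). Since $\|g\|^2\le\|\beta-g\|^2+2\langle\beta,g\rangle$, we get $d\eta^2\lesssim\sum_j|\beta_jg_j|$.

Let $T=\{j:|\beta_j|\ge c\eta\}$. For small $c$, the indices outside $T$ contribute at most half of this lower bound. The indices in $T$ contribute at most
$$\|\beta\|\,\|g\|_4\,|T|^{1/4}\lesssim d\eta^2(|T|/d)^{1/4}.$$
Hence $|T|\gtrsim d$. $\square$

**Proof of Theorem 4.2** By (3), $|h_j|\le|\beta_j|=o(1)$ for $j\ge1$, so no noise coordinate is clipped. Consequently,
$$\|v\|_q/N=(\|h_v\|_p/\Lambda)^{p-1}\le(\|\beta\|_p/\Lambda)^{p-1}\lesssim\eta^{p-1}\to0.\tag{14}$$
Thus $N/a\to1$ and $h_0=\epsilon$. With $u=v/a$, equation (3) becomes
$$\tilde a|u_j|+\Lambda(a|u_j|/N)^{q-1}=|\beta_j|,$$
so $|u_j|\asymp\min\{|\beta_j|,(|\beta_j|/\Lambda)^{p-1}\}$.

Both $r'$ and $(p-1)r'$ are at most $r$. Part 1 of Lemma A.2 and Hölder's inequality therefore give the upper bounds below, and part 2 gives the lower bounds:
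$$\|u\|\le\|u\|_{r'}\lesssim Vd^{-1/r},\qquad \|u\|_1\asymp V,\qquad\langle u,\beta\rangle\asymp D.\tag{15}$$
This proves (2).

After division by $a$, the margins under no attack, $G_p$-PGD and sign-PGD are, respectively,
$$\zeta+\langle u,\xi\rangle,\qquad \zeta-\epsilon+\langle u,\xi\rangle-\langle u,h_v\rangle,\qquad \zeta-\epsilon+\langle u,\xi\rangle-\epsilon\|u\|_1 .$$
Here $0\le\langle u,h_v\rangle=\langle u,\beta\rangle-\tilde a\|u\|^2$. On test data, $\langle u,\xi\rangle$ is distributed as $\|u\|Z$. On the training set, (G1) and (15) bound its root mean square by $C(Vd^{-1/r}+D)$. By the definition of $\nu_0$, we have $Vd^{-1/r}\to0$ if $\nu>\nu_0$, and $\|u\|\ge\|u\|_1/\sqrt d\to\infty$ if $\nu<\nu_0$.

*Errors under sign-PGD.* If $\nu<\nu_2$, then $V\to\infty$ and the noise term is $o(V)$ in root mean square on both sets. Both errors tend to 1. If $\nu>\nu_2$, all terms involving $u$ vanish, and both errors tend to $e_\epsilon$.

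*The other errors in Phases III and IV.* The noise term and $\langle u,h_v\rangle$ vanish. The entries follow from the Glivenko–Cantelli theorem and the absence of atoms at $0$ and $\epsilon$.

*The other test errors in Phases I and II.* In Phase I, $\|u\|\to\infty$. In Phase II, $\|u\|\to0$ and $\langle u,h_v\rangle\asymp D\to\infty$. The entries follow from the margin formulas.

*The other training errors in Phases I and II.* A stationary point minimizes $L_h$ for its own $h$, so $L_h(w)\le\log2$. Since $\log(1+e^{-m})=-\log(1-s(m))$, Jensen's inequality gives
$$-\log(1-\sigma)+\kappa a^2/2\le\log2 .$$
As $a\asymp\sigma$, this forces $\sigma\le1/2-c$. A sample misclassified under $G_p$-PGD has $s_i\ge1/2$, and hence $n\alpha_i\ge1+c$. By part 3 of Lemma A.2, there are $o(n)$ such samples. The clean margins are at least as large as the attacked ones, so the clean training error also vanishes. $\square$

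**Proof of Theorem 4.3** Fix a stationary point $w^*$ and mark its associated quantities with a star. We claim that
$$\langle F(w),w-w^*\rangle\ge\tfrac\kappa2\|w-w^*\|^2\qquad\text{whenever }\|w-\hat w\|\le\hat a/2.\tag{16}$$
This suffices. By (12), every stationary point lies in this ball, so (16) gives uniqueness. By (7) and (4), the iterates eventually stay in the ball. Then (16) and (4) give $w_t\to w^*$.

In the ball, $N\gtrsim1$, and (8) shows that $h_0=h_0^*=\epsilon$. Also $N^*\asymp\sigma^*\asymp1$. Put
$$\theta=v/N,\qquad M=\langle\theta-\theta^*,h_v-h_v^*\rangle,\qquad Y=\langle\theta^*,h_v-h^*_v\rangle,\qquad W=\sigma^*N-\sigma N^*.$$
We have $h_j=\operatorname{clip}(\Lambda\phi(\theta_j))$ with $\phi(x)=\operatorname{sgn}(x)|x|^{q-1}$, so every summand $M_j$ of $M$ is nonnegative. Inequality (5) gives
$$\langle F(w),w-w^*\rangle\ge\kappa\|w-w^*\|^2+4(\sigma-\sigma^*)^2+\sigma^*NM+WY.\tag{17}$$

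*Bounding $Y$.* Fix $A>1$. The coordinates with $|\theta_j-\theta_j^*|\ge A|\theta_j^*|$ contribute at most $M/A$ to $|Y|$. For the others, we use that $h^*_j$ is unclipped and that $|\phi(x)-1|\le C_A|x-1|$ on $|x-1|\le A$. This gives
$$|h_j-h_j^*|\le C_A|h_j^*|\,|\theta_j-\theta_j^*|/|\theta_j^*|,$$
and hence $|\theta_j^*(h_j-h_j^*)|^2\le C_A\theta_j^*h_j^*M_j$. By (12), $\sum_j\theta_j^*h_j^*\lesssim D$. Cauchy–Schwarz now yields
$$|Y|\le M/A+C_A\sqrt{DM}.\tag{18}$$

*Bounding $W$.* If $q\ge2$, then $|N-N^*|\le\|w-w^*\|$.

Suppose $q<2$. Since $|h_j^*|\le\epsilon/2$ and $|\phi|\le1$ on $[-1,1]$, we have $|h_j-h_j^*|\ge\frac\epsilon4|\phi(\theta_j)-\phi(\theta_j^*)|$, whether or not $h_j$ is clipped. Hölder's inequality gives $\sum_j|t_j|^{q-2}x_j^2\ge\|x\|_q^2$ whenever $\|t\|_q\le1$. Integrating along the segment from $\theta^*$ to $\theta$ therefore gives $M\gtrsim\|\theta-\theta^*\|_q^2$. Moreover,
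$$|N-N^*|\le|a-a^*|+N\|\theta-\theta^*\|_q+|N-N^*|\,\|\theta^*\|_q,$$
and $\|\theta^*\|_q=o(1)$ by (14).

In both cases, we conclude that
$$|W|\lesssim\min\big\{N,\ \|w-w^*\|+|\sigma-\sigma^*|+N\sqrt M\big\}.$$
Use the first bound with the first term of (18), and the second bound with the second term. Since $N\gtrsim1$,
$$|WY|\le\frac CA\,NM+C_A\sqrt D\,\big(\|w-w^*\|^2+(\sigma-\sigma^*)^2+NM\big).$$
Choose $A$ to be a large constant. As $D\to0$, inequality (17) gives (16). $\square$

**Proof of Corollary 4.4** Here $V\asymp1$, $D\asymp\eta$ and $n=o(d^2)$. By (G1) and (13),
$$\frac{\|\beta-g\|^2}{d\eta^2}\lesssim D\Big(1+\frac nd\Big)\asymp\eta+\frac{\sqrt n}d\to0 .$$
Also $\|\beta-h_v\|_1=\tilde a\|u\|_1=o(d\eta)$. Hence the empirical law of the coordinates of $h_v/\eta$ converges to that of $\omega Z$. Its $r$th absolute moment is bounded and $r>p-1$, so its $(p-1)$th absolute moment converges too. By (1) and (14),
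$$\|u\|_1=\frac Na\sum_{j\ge1}\Big(\frac{|h_j|}\Lambda\Big)^{p-1}=(1+o(1))\,d\Big(\frac{\omega\eta}\Lambda\Big)^{p-1}\mathbb E|Z|^{p-1}\to U .$$
Since $\|u\|\to0$, the formula for the sign-PGD margin gives the error. $\square$

**Proof of Theorem 5.1** *Part 1.* The perturbation may now depend on the sample. Write
$$h^i(w)=y_i\big(x_i-\pi(x_i;y_i,w)\big),\qquad m_i(w)=\langle w,z_i-h^i(w)\rangle.$$
For any fixed $R$, we claim that whenever $\|w\|_1,\|w'\|_1\le R$,
$$|h^i_j(w)|\lesssim Q|w_j|,\qquad |m_i(w)-m_i(w')|\lesssim|\langle w-w',z_i\rangle|+Q\|w-w'\|.\tag{19}$$

Suppose first that the expansiveness is at most $Q$. The first bound follows by setting $w_j$ to zero. The second follows from $\|h^i(w)\|\le QR$ and $\|h^i(w)-h^i(w')\|\le Q\|w-w'\|$.

For $\tanh_\gamma$-PGD, each step adds $\lambda\tanh(\gamma s(m)w_j)$ to $h_j^i$ before clipping, where $m$ is the current margin. This gives the first bound. The increment is $\lambda\gamma$-Lipschitz in $w_j$. It is also $\lambda$-Lipschitz in $m$, because $|s'|\le s$ and $|x|\operatorname{sech}^2x\le1$. At each step, the two margins differ by at most
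$$|\langle w-w',z_i\rangle|+CQ\|w-w'\|+R\|h^i(w)-h^i(w')\|_\infty .$$
Induction over the $K$ steps gives the second bound in (19).

Now let $w$ be stationary with robust test error below $1/2$. Then $\epsilon\|v\|_1<B|a|$, since otherwise the robust margin is at most the symmetric variable $\langle v,\xi\rangle$. Stationarity gives $|a|\le\sigma(B+\epsilon)/\kappa$. Thus $\|w\|_1\le R\sigma\le R$ for a constant $R$.

Put $b(w)=\frac1n\sum_is(m_i(w))\xi_i$. Stationarity and (19) give
$$\|b(w)\|_1\lesssim Q\|v\|_1\lesssim Q\sigma.\tag{20}$$
We show that this forces $d\eta\lesssim Q$, which proves part 1.

If $n\le c_0d$, then (G2) gives $\|b(w)\|_1\ge\sigma d\eta/4$, as required.

Suppose $n>c_0d$, and let $k=\lceil\delta d\rceil$ for a small constant $\delta$. We use Maurey's sampling argument. Write $w$ as the mean of a random vector that is either zero or $\pm R$ times a coordinate vector. Averaging $k$ independent copies shows that some average $w'$ of $k$ such vectors has $\|w-w'\|\le R/\sqrt k$. The number of possible averages is at most
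$$\binom{2d+2+k}k\le e^{C\delta\log(1/\delta)d}.$$

Each fixed $w'$ has at least $d/2$ unused noise coordinates. Since the attack ignores them, the corresponding columns of $\Xi$ are independent of $\mathbf s(w')$. Conditionally on $\mathbf s(w')$, those coordinates of $b(w')$ are independent centered Gaussians with standard deviation $\|\mathbf s(w')\|/n$. Therefore
$$\|b(w')\|_1\ge d\,\|\mathbf s(w')\|/(4n)$$
except with probability $e^{-cd}$. For small $\delta$, a union bound makes this hold for all $w'$.

By (G1), the margins $m_i(w')$ have bounded root mean square. So $\|\mathbf s(w')\|\gtrsim\sqrt n$, and $\|b(w')\|_1\gtrsim d\eta$. Finally, (G1) and (19) give
$$\|b(w)-b(w')\|_1\lesssim\sqrt{d/n}\,\|\mathbf s(w)-\mathbf s(w')\|\lesssim Q\sqrt d\,\|w-w'\|\lesssim Q .$$
Together with (20), this yields $d\eta\lesssim Q$.

*Part 2.* The two properties of the clipping attack are immediate, and stationary points exist by the Brouwer argument in Lemma 3.1. Splitting the coordinates according to whether $|h_j|<2|g_j|$ gives
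$$\langle v,g\rangle\le\tfrac12\langle v,h_v\rangle+2\|g\|^2/Q.$$
By (6), every stationary point has $\|w-\hat w\|^2+\langle v,h_v\rangle\lesssim d/(nQ)\to0$. Treating clipped and unclipped coordinates separately,
$$\|v\|_1\le\frac{\langle v,h_v\rangle}\epsilon+\sqrt{\frac{d\,\langle v,h_v\rangle}Q}\lesssim\frac d{Q\sqrt n}\to0 .$$
Since $a\to a_*>0$, the robust error tends to $e_\epsilon$.

For ordinary training, let $w'=(a',0)$ minimize $L_0$ subject to $v=0$. Then $a'$ has a positive limit, because $\mathbb E\zeta>0$. The weights $\mathbf s'$ are independent of $\Xi$, so $\|F(w',0)\|\lesssim\sqrt{d/n}$. By strong convexity, the minimizer $w$ of $L_0$ satisfies $\|w-w'\|\lesssim\sqrt{d/n}$. Hence $\|v\|_1\lesssim d/\sqrt n\to0$, and the robust error again tends to $e_\epsilon$. $\square$
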